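# What the Banana Distribution Retains: Identifiability of IMU Signals from the Law of the Final Position

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrating a noisy inertial measurement unit (IMU) scatters the final position into a curved cloud, the "banana". We ask how much of the motion can be recovered from the exact law of this single three-dimensional point. The horizon, initial state and noise covariances are known, and the gyrometer and accelerometer noises are white and independent. For an open set of covariances of full measure, we prove that the law determines all six piecewise $C^1$ IMU signals, with no excitation condition. For isotropic noise it determines exactly the nominal position trajectory, provided the specific force is piecewise $C^2$ and, on each piece, nowhere zero or identically zero. Both results hold on flat and rotating Earth. In both settings, a continuous summary of $m$ IMU samples that determines the exact law needs $6m$ numbers. These are uniqueness results, and no stability estimate is claimed.

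---

The dispersion of a dead-reckoning robot has long been known to bend around its nominal path [2], and Gaussians in exponential coordinates describe this shape well [3, 4]. Barrau and Bonnabel [1] carried that description over to IMUs with the group $SE_2(3)$. They obtained an exact product formula for the accumulated error, and compared the resulting cloud of final positions with a concentrated Gaussian. In preintegration [5, 6], such a Gaussian replaces the whole record between two keyframes. Later work added fourth-order covariance terms [7] and a geometric coupling with the biases [8].

Every instant of the motion contributes one factor to the product formula of [1]. The final position, however, is only one point of $\mathbb R^3$, and without noise it says almost nothing about the path. This suggests a question: *can two different motions produce the same banana?*

The literature we know goes from the motion to the law. This is the case for Fokker–Planck equations on motion groups [9], wormlike chains [10], and imaginary exponential functionals of Brownian motion [11]. On the inverse side, a recent theorem recovers a time-dependent potential in the heat equation from the full initial-to-final map [13]. Here only one solution is available for each value of a scalar parameter. The closest result in spirit is Simon's local Borg–Marchenko theorem [12], which recovers a one-dimensional Schrödinger potential from its Weyl function.

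For a known horizon, initial state and sensor, our main contributions are as follows:

- For generic noise covariances, two piecewise $C^1$ IMU records with the same banana are equal (Proposition 6). The attitude history is thus determined by position statistics alone, even in free fall. For diagonal covariances the genericity condition is explicit.
- For isotropic noise, two records have the same banana if and only if they have the same nominal position trajectory (Proposition 7). Here the specific force must be piecewise $C^2$ and, on each piece, nowhere zero or identically zero. This includes all sample-and-hold records.
- In both settings, no continuous summary of $m$ samples by fewer than $6m$ numbers determines the exact law (Proposition 8).

We borrow from [12] the idea of writing a logarithm of the solution as a Laplace transform whose kernel obeys a transport equation. We also use the semiclassical analysis of potential wells [14] and Cauchy–Kovalevskaya norms [15]. Simon's kernel travels at one speed. Ours has infinitely many components, with unbounded speeds. The key step is to integrate the slow components from the data and the fast ones from the opposite side.

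The paper is organized as follows. Section 1 reduces the question to a parabolic equation on the sphere. Section 2 describes its wells and the genericity condition. Section 3 builds an exponentially accurate expansion, and Section 4 inverts it. Section 5 returns to the IMU.

## 1. A parabolic equation for the banana

### 1.1 Noisy Preintegration

Fix a horizon $T>0$. A *record* is a pair of bias-corrected signals $\omega,a:[0,T)\to\mathbb R^3$. A signal is *piecewise $C^k$* if $[0,T)$ splits into finitely many pieces $[t_i,t_{i+1})$ on which it is $C^k$ up to the endpoints. All records are piecewise $C^1$.

In the white-noise limit of the model of [1], the preintegrated extended pose starts at $(I_3,0,0)$ and obeys the Stratonovich equations

$$
dR_t=R_t\circ(\omega\,dt+dW^g_t)_\times,\qquad dV_t=R_t(a\,dt+dW^a_t),\qquad dX_t=V_t\,dt. \tag{1}
$$

The Brownian motions $W^g,W^a$ are independent, with covariances $tG$ and $tK$. The matrix $G$ is positive definite and $K$ is positive semidefinite. A bar denotes the noise-free solution, and the *banana* is the law of $X_T$.

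By [1, Propositions 2 and 3], the position in the navigation frame is the image of $X_t$ under a rigid motion that depends only on $t$ and on the initial extended pose. This holds for the flat and the rotating Earth models of [1]. The proof uses only the chain rule, so it applies with noise. It therefore suffices to study (1).

### 1.2 The Moment Generating Function

Let $\mathbb S$ be the unit sphere of $\mathbb R^3$, with $L^2$ norm $\|\cdot\|$ and scalar product $\langle\cdot,\cdot\rangle$. For functions of $n\in\mathbb S$, set

$$
L\psi=\nabla\psi\times n,\qquad \mathcal L=\tfrac12\sum_{i,j}G_{ij}L_iL_j,\qquad Q(\psi,\chi)=(L\psi)^TG\,L\chi .
$$

Each $L_i$ is antisymmetric, and $\mathcal L$ is symmetric and elliptic. The process $R_t^Tn$ is a diffusion on $\mathbb S$ with generator $\mathcal L+\omega\cdot L$.

With $\rho=T-t$ we have $X_T=\int_0^T\rho R_t(a\,dt+dW_t^a)$. Averaging over $W^a$ and applying the Feynman–Kac formula gives $\mathbb E\,e^{\lambda n\cdot X_T}=u(0,n)$, where $u>0$ solves

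$$
\boxed{\ \partial_tu+(\mathcal L+\omega\cdot L)u+\Big(\lambda\rho\,a\cdot n+\tfrac12\lambda^2\rho^2\,n^TKn\Big)u=0,\qquad u(T,\cdot)=1.\ } \tag{2}
$$

Knowing the banana is thus equivalent to knowing $u(0,\cdot)$ for all $\lambda>0$. The next fact is classical [16]. It lets us discard any initial stretch of the record that is already identified.

**Proposition 1 (Backward uniqueness).** *Suppose two records agree on $[0,t_0)$ and the corresponding solutions of (2) agree at time $0$. Then these solutions agree at time $t_0$.*

**Proof.** Let $Y$ be their difference and suppose $Y(t_0)\ne0$. Where $Y\neq0$, put $\Lambda=-\langle Y,\mathcal LY\rangle/\|Y\|^2$. On $[0,t_0]$ we have $Y'=-\mathcal LY+r$ with $\|r\|^2\le C(1+\Lambda)\|Y\|^2$. Hence

$$
\Lambda'\|Y\|^2=2\|(\mathcal L+\Lambda)Y\|^2-2\langle(\mathcal L+\Lambda)Y,r\rangle\ge-\tfrac12\|r\|^2 .
$$

So $\Lambda$ stays bounded as $t$ decreases from $t_0$, and so does $(\log\|Y\|)'$. This forces $Y(0)\ne0$, a contradiction. $\blacksquare$

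### 1.3 A Common Normal Form

Just after a given time $t_0<T$, we will bring (2) to the form

$$
\partial_\tau v+\nu^{-1}(\mathcal L+\beta\cdot L)v+\big(\kappa\,f\cdot n-\tfrac12\kappa^2\nu\,U(n)\big)v=0,\qquad 0\le\tau\le\tau_1. \tag{3}
$$

Here $\kappa$ is a large parameter, $\nu(\tau)>0$ is $C^2$, and $\beta(\tau),f(\tau)\in\mathbb R^3$ are $C^1$. The new time is $\tau=\int_{t_0}^t\nu\,dt$. Terms of the potential that do not depend on $n$ are removed by multiplying the solution by a positive function of time.

**Case A: the largest eigenvalue $k_3$ of $K$ is simple.** Take

$$
\kappa=\lambda,\qquad \nu=\rho,\qquad \beta=\omega,\qquad f=a,\qquad U=n^T(k_3I_3-K)n .
$$

**Case I: $G=\sigma^2I_3$ and $K=\sigma_a^2I_3$.** Let $F=\bar Ra$, which is the second derivative of $\bar X$. Since $\mathcal L$ commutes with rotations, $\check u(t,n)=u(t,\bar R_t^Tn)$ solves (2) with $(\omega,a)$ replaced by $(0,F)$.

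Suppose $F$ is $C^2$ and nonzero on $[t_0,t_0+\varepsilon]$, and put $e=F/|F|$. Choose a rotation $P(t_0)$ sending $e_3$ to $e(t_0)$, and solve $\dot P=(e\times\dot e)_\times P$. Then $Pe_3=e$ throughout. The function $\check u(t,Pn)$ leads to (3) with

$$
\kappa=\sqrt\lambda,\qquad \nu=\sqrt{\rho|F|},\qquad \beta=P^T(e\times\dot e),\qquad f=0,\qquad U=2(1-n_3).
$$

Note that $\beta_3=0$ and $\dot P=P\beta_\times$. In this case the time change itself depends on the unknown record.

## 2. Wells and nondegenerate noise

### 2.1 The Eikonal Equation

The zeros of $U$ are called *wells*. There are two antipodal wells in Case A, and one in Case I. Each is a nondegenerate minimum.

Near a well $w$ there is a real-analytic function $S$ with

$$
Q(S,S)=U,\qquad S(w)=0,\qquad dS(w)=0,\qquad \operatorname{Hess}S(w)>0 .
$$

This is the standard construction of [14]: the graph of $dS$ is the unstable manifold of the analytic Hamiltonian $\frac12(Q-U)$ at its hyperbolic equilibrium above $w$.

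The vector field $E=Q(S,\cdot)$ vanishes at $w$. Its linear part is a product of two positive definite matrices, so it is diagonalizable, with eigenvalues $\gamma_1,\gamma_2>0$. In Case A the antipodal map exchanges the two wells and commutes with $L$. The rates $\gamma_i$, and the conditions below, are therefore the same at both wells.

**Definition 1 (Nondegenerate noise).** The pair $(G,K)$ is *nondegenerate* if:

1. the largest eigenvalue of $K$ is simple;
2. neither $\gamma_1/\gamma_2$ nor $\gamma_2/\gamma_1$ belongs to $\{2,3,\dots\}$;
3. the Taylor polynomials of order three at $w$ of $L_1S,L_2S,L_3S,n_1,n_2,n_3$ are linearly independent modulo constants.

**Proposition 2 (Genericity).** *Among pairs of positive definite matrices, the nondegenerate ones form an open set of full measure.*

*If $G=\operatorname{diag}(g_1,g_2,g_3)$ and $K=\operatorname{diag}(k_1,k_2,k_3)$ with $k_3>k_1,k_2$, put*

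$$
s_1=\sqrt{(k_3-k_1)/g_2},\qquad s_2=\sqrt{(k_3-k_2)/g_1}.
$$

*Then $\gamma_1=g_2s_1$, $\gamma_2=g_1s_2$, and condition 3 is equivalent to*

$$
g_3(s_1-s_2)\notin\{0,\ \gamma_1,\ -\gamma_2\}. \tag{4}
$$

**Proof.** Begin with the diagonal case. In the coordinates $(n_1,n_2)$ near $e_3$, with $p_i=\partial_iS$, we have $LS=(n_3p_2,\,-n_3p_1,\,n_2p_1-n_1p_2)$. The eikonal equation reads

$$
(1-n_1^2-n_2^2)(g_2p_1^2+g_1p_2^2)+g_3(n_2p_1-n_1p_2)^2=g_2s_1^2n_1^2+g_1s_2^2n_2^2 .
$$

Solving degree by degree gives the stated rates and, up to order four,

$$
S=\frac{s_1n_1^2+s_2n_2^2}{2}+\frac{s_1n_1^4+s_2n_2^4}{8}+\frac{\mu}{4}n_1^2n_2^2,\qquad
\mu=\frac{\gamma_1s_1+\gamma_2s_2-g_3(s_1-s_2)^2}{\gamma_1+\gamma_2}.
$$

Hence, up to order three,

$$
L_1S=s_2n_2+\tfrac12(\mu-s_2)n_1^2n_2,\qquad -L_2S=s_1n_1+\tfrac12(\mu-s_1)n_1n_2^2,\qquad L_3S=(s_1-s_2)n_1n_2,
$$

while $n_3=1-\frac12(n_1^2+n_2^2)$. Condition 3 holds exactly when $s_1,s_2,\mu$ are distinct. This is (4), because

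$$
\mu-s_1=\frac{(s_2-s_1)\big(\gamma_2+g_3(s_1-s_2)\big)}{\gamma_1+\gamma_2},\qquad
\mu-s_2=\frac{(s_1-s_2)\big(\gamma_1-g_3(s_1-s_2)\big)}{\gamma_1+\gamma_2}.
$$

The pairs satisfying condition 1 form a connected open set of full measure. On it, the Taylor coefficients of $S$ depend analytically on $(G,K)$, locally. Indeed, the Hessian is given by a positive matrix square root. Each higher homogeneous term solves a linear equation whose operator has eigenvalues $2(\alpha_1\gamma_1+\alpha_2\gamma_2)>0$.

Condition 3 thus fails on the common zeros of analytic minors, and the diagonal case shows that it does not fail everywhere. Condition 2 fails on a locally finite union of level sets of the nonconstant analytic function $(\gamma_1+\gamma_2)^2/(\gamma_1\gamma_2)$. Both exceptional sets are relatively closed and null. $\blacksquare$

**Remark 1.** If $G=\sigma^2I_3$ and $k_1\le k_2<k_3$, nondegeneracy says that $\sqrt{(k_3-k_1)/(k_3-k_2)}$ is not an integer. The anisotropy of $K$ may be arbitrarily small.

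### 2.2 What the Two Cases Share

From now on Case A includes nondegeneracy. In Case I we have $S=\frac4\sigma(1-\cos\frac\theta2)$, where $\theta$ is the distance to $e_3$, and $\gamma_1=\gamma_2=\sigma$.

In both cases the rates are positive and nonresonant. Poincaré's linearization theorem [17, Ch. 5] then provides real-analytic coordinates $x$, centered at the well, in which

$$
E=\gamma_1x_1\partial_1+\gamma_2x_2\partial_2,\qquad Ex^\alpha=j_\alpha x^\alpha,\qquad j_\alpha=\alpha_1\gamma_1+\alpha_2\gamma_2 .
$$

Write $y=(\nu',\beta,f)\in\mathbb R^7$ and $\Theta=(S,LS,-n)$. Define the subspace

$$
\mathcal Y=\{0\}\times\mathbb R^3\times\mathbb R^3\ \text{ in Case A},\qquad
\mathcal Y=\mathbb R\times(\mathbb R^2\times\{0\})\times\{0\}\ \text{ in Case I}.
$$

At each well,

$$
y\in\mathcal Y\ \text{ and }\ y\cdot\Theta\text{ is constant up to order three}\quad\Longrightarrow\quad y=0. \tag{5}
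$$

In Case A this is condition 3. In Case I, the functions $L_1S$ and $L_2S$ have independent linear parts, while $S$ starts with a nonzero quadratic term.

## 3. An exponentially accurate expansion

An expansion in powers of $1/\kappa$ would see only derivatives of the signals at $\tau=0$. To reach an interval of time we need errors of size $e^{-c\kappa}$. Throughout, $C$ and $c$ denote positive constants independent of $\kappa$.

### 3.1 A Transport Equation

Near a well, substitute $v=\exp(-\kappa\nu S+\psi)$ in (3). The terms in $\kappa^2$ cancel, leaving

$$
\partial_\tau\psi-\kappa E\psi+\nu^{-1}\big(\mathcal L\psi+\beta\cdot L\psi+\tfrac12Q(\psi,\psi)\big)=\kappa q,\qquad q=\mathcal LS+y\cdot\Theta. \tag{6}
$$

Let $\Pi$ delete the constant term of a power series in $x$, and define

$$
\begin{aligned}
\psi_0&=-E^{-1}\Pi q,\\
D\chi&=\nu^{-1}\big(\mathcal L\chi+\beta\cdot L\chi+Q(\psi_0,\chi)\big),\\
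p&=\partial_\tau\psi_0+\nu^{-1}\Pi\big(\mathcal L\psi_0+\beta\cdot L\psi_0+\tfrac12Q(\psi_0,\psi_0)\big).
\end{aligned}
$$

The series $p$ and the coefficients of $D$ are finite sums of fixed convergent series in $x$, multiplied by continuous functions of $\tau$. We extend them, and $\nu$, to $\tau>\tau_1$ by their values at $\tau_1$.

We look for $\psi=\psi_0+\chi+(\text{a function of }\tau)$, with $\Pi\chi=\chi$. The function of $\tau$ absorbs the constant term of (6), and the remaining equation is

$$
\partial_\tau\chi-\kappa E\chi+\Pi\big(D\chi+\tfrac12\nu^{-1}Q(\chi,\chi)\big)+p=0. \tag{7}
$$

Following the idea of [12], we try

$$
\chi(\tau,x)=\int_0^\delta e^{-\kappa s}A(\tau,s,x)\,ds,\qquad A=\sum_{\alpha\neq0}A_\alpha(\tau,s)\,x^\alpha, \tag{8}
$$

with $A$ independent of $\kappa$. Let $*$ denote convolution on $[0,s]$, and let $Q^*$ be $Q$ with the product of the two gradients replaced by their convolution. Put

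$$
N(A)=\Pi\big(DA+\tfrac12\nu^{-1}Q^*(A,A)\big).
$$

The equation to solve is

$$
\boxed{\ (\partial_\tau-j_\alpha\partial_s)A_\alpha=-N(A)_\alpha,\qquad j_\alpha A_\alpha(\tau,0)=p_\alpha(\tau).\ } \tag{9}
$$

We understand it along characteristics, that is,

$$
A_\alpha(\tau,s)=\frac1{j_\alpha}\,p_\alpha\Big(\tau+\frac s{j_\alpha}\Big)+\frac1{j_\alpha}\int_0^sN(A)_\alpha\Big(\tau+\frac{s-s'}{j_\alpha},\,s'\Big)\,ds'. \tag{10}
$$

### 3.2 Solving the Transport Equation

Fix $r,\delta>0$ and a slope $\ell\ge0$. Consider series $H=\sum H_\alpha x^\alpha$ with continuous coefficients on the region $\tau,s\ge0$, $s+\ell\tau<\delta$. Define

$$
H_\alpha^\sharp(\vartheta)=\sup_{s+\ell\tau\le\vartheta}|H_\alpha(\tau,s)|,\qquad
\|H\|_m=\frac1\delta\int_0^\delta\sum_\alpha(1+|\alpha|)^m\,r^{|\alpha|}\,e^{-|\alpha|\vartheta/\delta}\,H^\sharp_\alpha(\vartheta)\,d\vartheta .
$$

Since $H_\alpha^\sharp$ is nondecreasing, convergence in these norms implies uniform convergence of each coefficient on smaller regions. The corresponding spaces are therefore complete. Also set $|g|_r=\sum_\alpha r^{|\alpha|}\sup|g_\alpha|$. We use three estimates.

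**(a)** We have

$$
\|\partial_iH\|_m\le\tfrac er\|H\|_{m+1},\qquad \|gH\|_0\le|g|_r\|H\|_0,\qquad \|g*H\|_0\le\delta|g|_r\|H\|_0 .
$$

These follow term by term from $0\le\vartheta/\delta\le1$.

**(b)** If $\ell=0$, then $\|H*\hat H\|_0\le\delta\|H\|_0\|\hat H\|_0$. Indeed, monotonicity gives $(H_\alpha*\hat H_{\alpha'})^\sharp\le H_\alpha^\sharp*\hat H_{\alpha'}^\sharp$. Moreover $(|\alpha|+|\alpha'|)\vartheta\ge|\alpha|s+|\alpha'|(\vartheta-s)$ for $0\le s\le\vartheta$.

**(c)** If $H_0=0$ and $H^\sharp_\alpha(\vartheta)\le|\alpha|^{-1}\int_0^\vartheta\hat H_\alpha^\sharp$ for all $\alpha\ne0$, then $\|H\|_2\le4\delta\|\hat H\|_0$. Indeed, exchanging the two integrals produces a further factor $\delta/|\alpha|$.

Estimate (c) regains both derivatives lost through $D$.

**Proposition 3 (Existence of the kernel).** *For some $r,\delta>0$, equation (10) has a solution on $[0,\infty)\times[0,\delta]$ with $|A|_r<\infty$. Uniformly for $\tau\le\tau_1$ and $x$ near $0$, the function (8) is $O(1/\kappa)$, its $\tau$-derivative is $O(1)$, and it solves (7) with an error $O(e^{-\kappa\delta})$.*

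**Proof.** Take $\ell=0$. Choose $r$ so that $p$ and the coefficients of $D$ and $Q$ have finite norm $|\cdot|_{2r}$. The first term of (10) has $\|\cdot\|_2$ norm at most some $M$ independent of $\delta$. By (a) and (b),

$$
\|N(A)-N(\hat A)\|_0\le C\big(1+\delta\|A\|_2+\delta\|\hat A\|_2\big)\|A-\hat A\|_2,
$$

with $C$ independent of $\delta$. Since $j_\alpha\ge c|\alpha|$, estimate (c) shows that for small $\delta$ the right side of (10) is a contraction of the ball $\|A\|_2\le2M$.

On $s\le\delta/2$, monotonicity of $A_\alpha^\sharp$ gives $|A|_{r/e}\le2\|A\|_0$. We rename $\delta/2$ and $r/e$ as $\delta$ and $r$. All $x$-derivatives of $A$ are bounded on a smaller polydisc, so $\chi$ and its $x$-derivatives are $O(1/\kappa)$.

In the coefficient $\chi_\alpha$ of (8), substitute $\xi=s+j_\alpha\tau$ and differentiate in $\tau$ at fixed $\xi$. By (9),

$$
\partial_\tau\chi_\alpha=\kappa j_\alpha\chi_\alpha-p_\alpha+j_\alpha e^{-\kappa\delta}A_\alpha(\tau,\delta)-\int_0^\delta e^{-\kappa s}N(A)_\alpha\,ds .
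$$

For bounded functions, the transform of a convolution over $[0,\delta]$ differs from the product of the transforms by $O(e^{-\kappa\delta})$. Summing over $\alpha$ gives (7) with the stated error, and also the bound on $\partial_\tau\chi$. $\blacksquare$

### 3.3 Every Positive Solution Follows the Expansion

Choose smooth cutoffs $\zeta_w\ge0$ equal to $1$ near the wells. Their supports are disjoint, and small enough that the above estimates and $S\ge c|x|^2$ hold on them. Define the unit vectors

$$
B_w(\tau)=\frac{\zeta_w\exp(-\kappa\nu S+\psi_0+\chi)}{\big\|\zeta_w\exp(-\kappa\nu S+\psi_0+\chi)\big\|}.
$$

**Proposition 4 (Shape of positive solutions).** *There is $c>0$ such that, for all large $\kappa$, every positive solution $v$ of (3) satisfies*

$$
\Big\|\frac{v(0)}{\|v(0)\|}-\sum_wm_wB_w(0)\Big\|\le e^{-c\kappa}
$$

*for some numbers $m_w\ge0$.*

**Proof.** *Step 1: equalizing the wells.* Let $(\theta_w)$ be a smooth partition of unity with $\theta_w=1$ near the support of $\zeta_w$. Put

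$$
\varphi=\sum_w\theta_w(n)\int_0^\tau f\cdot w\,d\tau',\qquad Z=e^{\kappa\varphi}v .
$$

Then $Z(0)=v(0)$ and $Z'=\mathcal HZ$, where the operator $\mathcal H(\tau)$ has quadratic form

$$
\langle Y,\mathcal HY\rangle=\int_{\mathbb S}\frac{Q(Y,Y)}{2\nu}+\Big[\frac{\kappa^2}{2}\Big(\nu U-\frac{Q(\varphi,\varphi)}{\nu}\Big)+\kappa J\Big]Y^2,\qquad J=\partial_\tau\varphi-f\cdot n+\nu^{-1}\beta\cdot L\varphi .
$$

The gradient of $\varphi$ is $O(\tau)$ and vanishes near the wells. After decreasing $\tau_1$, we thus have $Q(\varphi,\varphi)\le\frac12\nu^2U$. Also $J$ vanishes at the wells, so $|J|\le C\sqrt U$. It follows that

$$
\langle Y,\mathcal HY\rangle\ge c\int_{\mathbb S}\big(|\nabla Y|^2+\kappa^2UY^2\big)-C\|Y\|^2. \tag{11}
$$

*Step 2: harmonic approximation.* Magnify a neighborhood of a well by $\sqrt\kappa$. The form divided by $\kappa$ tends to that of a harmonic oscillator. Its ground state is $e^{-\nu S_2}$, where $S_2$ is the quadratic part of $S$. Its eigenvalues are $E_0+j_\alpha$, with $E_0=(\gamma_1+\gamma_2)/2$. The magnified $B_w$ converge to the normalized ground state.

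Consider any sequence of unit vectors $Y$ with $\kappa\to\infty$, $\tau$ convergent and $\langle Y,\mathcal HY\rangle\le M\kappa$. By (11) and Rellich's theorem, a subsequence of the magnified functions converges in $L^2$ at each well, and the limits carry the whole mass. The energy divided by $\kappa$ is lower semicontinuous along this subsequence.

Put $\gamma=\min(\gamma_1,\gamma_2)$. Arguing by contradiction, we obtain two facts for large $\kappa$, uniformly in $\tau$.

- If $Y$ is orthogonal to every $B_w$, then $\langle Y,\mathcal HY\rangle\ge\kappa(E_0+\gamma/2)\|Y\|^2$. Otherwise the limits would be orthogonal to the ground states, with energy below $E_0+\gamma$.
- If $Y\ge0$, $\|Y\|=1$ and $\langle Y,\mathcal HY\rangle\le M\kappa$, then $\sum_w\langle Y,B_w\rangle^2\ge c(M)>0$. Indeed, a nonzero nonnegative limit cannot be orthogonal to a Gaussian.

*Step 3: attraction.* Put $e_w=\langle B_w,\mathcal HB_w\rangle$. Laplace's method gives $e_w=\kappa E_0+o(\kappa)$, $\|B_w'\|=O(1)$ and $\|LB_w\|=O(\sqrt\kappa)$. Derivatives of $\zeta_w$ are supported where $S\ge c$, so Proposition 3 gives

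$$
\|B_w'-(\mathcal H-e_w)B_w\|\le Ce^{-c\kappa}.
$$

Near the support of $\zeta_w$ we have $\mathcal H^*-\mathcal H=2\nu^{-1}\beta\cdot L$. Hence $(\mathcal H^*-e_w)B_w+B_w'$ has norm $O(\sqrt\kappa)$. It is orthogonal to $B_w$ by the definition of $e_w$, and to the other well's vector by its support.

Write $Z=\sum_wm_wB_w+Y$, with $Y$ orthogonal to every $B_w$. The coefficients $m_w=\langle Z,B_w\rangle$ are positive. Differentiating gives

$$
\begin{aligned}
m_w'&=e_wm_w+O(\sqrt\kappa)\,\|Y\|,\\
\tfrac12(\|Y\|^2)'&=\langle Y,\mathcal HY\rangle+\sum_wm_w\langle Y,\mathcal HB_w-B_w'\rangle\\
&\ge\kappa(E_0+\gamma/2)\|Y\|^2-Ce^{-c\kappa}\,|m|\,\|Y\| .
\end{aligned}
$$

The ratio $z=\|Y\|/|m|$ therefore satisfies, almost everywhere,

$$
z'\ge\tfrac\gamma3\kappa z-C\sqrt\kappa\,z^2-Ce^{-c\kappa}.
$$

Suppose $z(\tau_*)$ is bounded independently of $\kappa$. Integrating backward, we obtain for large $\kappa$

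$$
z(\tau)\le z(\tau_*)\,e^{-\gamma\kappa(\tau_*-\tau)/4}+Ce^{-c\kappa},\qquad\tau\le\tau_*. \tag{12}
$$

It remains to find such a time $\tau_*\ge\tau_1/4$.

*Step 4: a good starting time.* Apply the Feynman–Kac formula to (3) over a time $1/\kappa$. The potential contributes a factor between $e^{-C\kappa}$ and $e^{C\kappa}$. The transition density lies between $e^{-C\kappa}$ and $C\kappa$, by the two-sided Gaussian bounds for uniformly parabolic equations [18]. Thus

$$
\max Z(\tau_1/2)\le e^{C\kappa}\min Z(\tau_1/2).
$$

Let $\hat Z$ solve $\hat Z'=\mathcal H\hat Z$ for $\tau\le\tau_1/2$, with final value $\sum_wB_w(\tau_1/2)$. Its ratio $z$ starts at zero, so (12) keeps it small. Its coefficients then satisfy $|m|'\le C\kappa|m|$, whence $\|\hat Z(\tau_1/4)\|\ge e^{-C\kappa}$.

At time $\tau_1/2$ we have $\hat Z\le C\sqrt\kappa$, and so $Z\ge e^{-C\kappa}\|Z(\tau_1/2)\|\,\hat Z$. By the maximum principle this inequality persists at earlier times. Consequently

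$$
\|Z(\tau_1/4)\|\ge e^{-C\kappa}\|Z(\tau_1/2)\| .
$$

Since $(\log\|Z\|)'=\langle Z,\mathcal HZ\rangle/\|Z\|^2$, this quotient is at most $C\kappa$ at some $\tau_*\in[\tau_1/4,\tau_1/2]$. The second fact of Step 2 bounds $z(\tau_*)$. Inequality (12) at $\tau=0$ completes the proof. $\blacksquare$

## 4. Inverting the expansion

We now compare two equations of the form (3), with the same $G$ and $U$. A tilde marks the second one, and $\Delta$ denotes the difference of corresponding quantities. We use the same $\delta$ and the same cutoffs for both.

**Proposition 5 (Local uniqueness).** *Assume $\Delta\nu(0)=0$ and $\Delta y(\tau)\in\mathcal Y$ for all $\tau$. Suppose that for every large $\kappa$ the two equations have positive solutions that are proportional at $\tau=0$. Then $(\nu,\beta,f)=(\tilde\nu,\tilde\beta,\tilde f)$ on some interval $[0,\tau_2]$ with $\tau_2>0$.*

**Proof.** *Step 1: the kernels agree at $\tau=0$, at one well at least.* Let $c\le\delta$ be an exponent for which Proposition 4 holds for both equations. Choose a neighborhood $O_w$ of each well on which $\zeta_w=1$ and $\nu(0)S\le c/4$. There, $B_w(0)$ and $\tilde B_w(0)$ exceed $e^{-c\kappa/4}$ for large $\kappa$.

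For each large $\kappa$, some well has $m_w\ge1/2$. At that well,

$$
\|m_wB_w(0)-\tilde m_w\tilde B_w(0)\|\le2e^{-c\kappa},
$$

so $\tilde m_w\ge1/3$. The logarithms of these two functions thus differ by $O(e^{-c\kappa/2})$ in $L^2(O_w)$. Up to an additive constant, their difference is

$$
\Delta\psi_0(0,x)+\int_0^\delta e^{-\kappa s}\Delta A(0,s,x)\,ds. \tag{13}
$$

For each well, choose a continuous test function $\eta_w$ of mean zero supported in $O_w$. The integral of (13) against $\eta_w$ is the Laplace transform of a finite measure $M_w$ on $[0,\delta]$. This measure has an atom $\langle\eta_w,\Delta\psi_0(0)\rangle$ at $0$ and density $\langle\eta_w,\Delta A(0,s)\rangle$.

The good well may change with $\kappa$. But all these transforms are bounded, so their *product* over the wells is $O(e^{-c\kappa/2})$. We use two classical facts.

- If $g\in L^1(0,b)$ and $\int_0^be^{-\kappa s}g(s)\,ds=O(e^{-\kappa b})$ as $\kappa\to\infty$, then $g=0$ [12, Theorem A.2.2].
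- For nonzero compactly supported measures on the line, the left endpoints of the supports add under convolution. This is Titchmarsh's theorem [19, Theorem 4.3.3].

Apply the first fact to the primitive of the convolution of the $M_w$. It shows that this convolution vanishes on $[0,c/2)$. By the second fact, some $M_w$ vanishes on $[0,c/4)$.

The test functions at the two wells can be chosen independently. There is therefore one well where this conclusion holds for every $\eta_w$. Our series have no constant term, so at that well

$$
\Delta\psi_0(0,\cdot)=0,\qquad \Delta A(0,s,\cdot)=0\quad\text{for }0\le s<c/4. \tag{14}
$$

We work at this well from now on. By (5), the first identity gives $\Delta y(0)=0$.

*Step 2: slow and fast components.* Choose a slope $\ell$ that differs from every $j_\alpha$ and exceeds $j_\alpha$ for $|\alpha|\le3$. Call $\alpha$ *slow* if $j_\alpha<\ell$, and *fast* otherwise. There are finitely many slow indices, and $1-\ell/j_\alpha$ is bounded below by a positive constant on the fast ones.

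Use the norms of Section 3.2 with this slope, and with a small $\varepsilon<c/4$ in place of $\delta$. Decrease $r$ so that all the coefficients, the two kernels and their first two $x$-derivatives have finite norm $|\cdot|_{2r}$. In particular $\|\Delta A\|_2<\infty$. The constants below do not depend on $\varepsilon$.

For a slow index, integrate (9) along the characteristic from $(0,s+j_\alpha\tau)$ to $(\tau,s)$. The initial value is zero by (14). The quantity $s+\ell\tau$ increases along the way, at rate $\ell-j_\alpha$ with respect to $\tau$. Hence

$$
(\Delta A)_\alpha^\sharp(\vartheta)\le C\int_0^\vartheta(\Delta N)_\alpha^\sharp\qquad(\alpha\text{ slow}). \tag{15}
$$

For a fast index, use (10), which integrates from $(\tau+s/j_\alpha,0)$ to $(\tau,s)$. Again $s+\ell\tau$ increases along the way, now at rate $1-\ell/j_\alpha$ with respect to $s$. Hence

$$
(\Delta A)_\alpha^\sharp(\vartheta)\le\frac{C}{|\alpha|}\Big((\Delta p)_\alpha^\sharp(\vartheta)+\int_0^\vartheta(\Delta N)_\alpha^\sharp\Big)\qquad(\alpha\text{ fast}). \tag{16}
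$$

*Step 3: the slow components control the signals.* Let

$$
h(\vartheta)=\sup_{\ell\tau\le\vartheta}|\Delta y'(\tau)|,\qquad \bar h=\frac1\varepsilon\int_0^\varepsilon h .
$$

Since $\Delta\nu(0)=0$ and $\Delta y(0)=0$, we have $|\Delta\nu|+|\Delta y|\le C\varepsilon h(\vartheta)$ whenever $\ell\tau\le\vartheta$.

By its definition, $p$ equals $-E^{-1}\Pi(y'\cdot\Theta)$ plus a finite sum of fixed series multiplied by smooth functions of $(\nu,y)$. This gives $\|\Delta p\|_2\le C\bar h$.

Conversely, $\Delta y'$ lies in $\mathcal Y$, and $\Delta p_\alpha(\tau)=j_\alpha\Delta A_\alpha(\tau,0)$. Condition (5) therefore gives

$$
h(\vartheta)\le C\sum_{|\alpha|\le3}(\Delta A)_\alpha^\sharp(\vartheta)+C\varepsilon h(\vartheta).
$$

For small $\varepsilon$ we absorb the last term and obtain

$$
\bar h\le C\|(\Delta A)_{\rm slow}\|_2. \tag{17}
$$

*Step 4: closing the estimate.* We have

$$
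\Delta N=\Pi\Big(D\,\Delta A+(\Delta D)\tilde A+\tfrac12\nu^{-1}Q^*(A+\tilde A,\Delta A)+\tfrac12\Delta(\nu^{-1})\,Q^*(\tilde A,\tilde A)\Big).
$$

The coefficients of $D$ depend smoothly on $(\nu,y)$. So estimate (a) and (17) give

$$
\|\Delta N\|_0\le C\|\Delta A\|_2+C\bar h\le C\|\Delta A\|_2 .
$$

Now apply estimate (c), first to (15) and then to (16), using (17) once more:

$$
\|(\Delta A)_{\rm slow}\|_2\le C\varepsilon\|\Delta A\|_2,\qquad
\|(\Delta A)_{\rm fast}\|_2\le C\bar h+C\varepsilon\|\Delta A\|_2\le C\varepsilon\|\Delta A\|_2 .
$$

For small $\varepsilon$ this forces $\Delta A=0$. Then $\bar h=0$ by (17), so $\Delta y$ and $\Delta\nu$ vanish near $\tau=0$. $\blacksquare$

## 5. What the banana determines

In this section the records being compared share the horizon $T$ and the covariances $G,K$.

### 5.1 Generic Noise: the Whole Record

**Proposition 6 (The banana determines the record).** *Let $(G,K)$ be nondegenerate. For any two piecewise $C^1$ records,*

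$$
\boxed{\ \operatorname{Law}(X_T)=\operatorname{Law}(\tilde X_T)\iff\omega=\tilde\omega\ \text{ and }\ a=\tilde a\ \text{ on }[0,T).\ }
$$

**Proof.** Only the direct implication needs proof. Equality of the laws gives $u(0,\cdot)=\tilde u(0,\cdot)$ for every $\lambda$. Let $t_0$ be the largest time such that the records agree on $[0,t_0)$, and suppose $t_0<T$. By Proposition 1, $u(t_0,\cdot)=\tilde u(t_0,\cdot)$ for every $\lambda$.

Put both equations in normal form, as in Case A. They have the same time change and the same $\nu$, so $\Delta y\in\mathcal Y$. By Proposition 5 the records agree on an interval starting at $t_0$. This contradicts the choice of $t_0$. $\blacksquare$

No condition is placed on the motion. Even when $a\equiv0$ and the nominal position is ballistic, the scatter around that position determines how the body tumbled.

### 5.2 Isotropic Noise: Exactly the Trajectory

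**Proposition 7 (The banana determines the trajectory).** *Let $G=\sigma^2I_3$ and $K=\sigma_a^2I_3$, with $\sigma>0$ and $\sigma_a\ge0$. Consider two records in which $\omega$ is piecewise $C^1$, and $a$ is piecewise $C^2$ and, on each piece, nowhere zero or identically zero. They have the same banana if and only if they have the same nominal trajectory $(\bar X_t)_{0\le t\le T}$.*

**Proof.** The trajectory and its second derivative $F=\bar Ra$ determine each other. The equation for $\check u$ involves only $F$, and $\check u(0,\cdot)=u(0,\cdot)$. Equal trajectories therefore give equal bananas.

Conversely, assume the bananas are equal. Let $t_0$ be the largest time such that $F=\tilde F$ on $[0,t_0)$, and suppose $t_0<T$. Apply Proposition 1 to the records $(0,F)$ and $(0,\tilde F)$. It shows that they share the function $\check u(t_0,\cdot)$ for every $\lambda$. Consider the probability measure on $\mathbb S$ with density proportional to $\check u(t_0,\cdot)^2$. There are two possibilities for each record.

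- If $F$ vanishes on an interval starting at $t_0$, then $\check u(t_0,\cdot)$ is obtained from a positive function by running the heat flow for a fixed time. Its maximum divided by its minimum is bounded uniformly in $\lambda$, so the measure does not concentrate.
- Otherwise $F$ is $C^2$ and nonzero on such an interval. By Proposition 4 the measure concentrates at $e(t_0)$ as $\lambda\to\infty$. After magnification by $\sqrt\kappa$, it tends to the Gaussian with density proportional to $e^{-2\nu(0)S_2}$.

The two records must thus be of the same kind. In the first case $F=\tilde F=0$ just after $t_0$, a contradiction.

In the second case $e(t_0)=\tilde e(t_0)$ and $\nu(0)=\tilde\nu(0)$. Choose the same $P(t_0)$ in both normal forms. Proposition 5 shows that $\nu$ and $\beta$ agree as functions of $\tau$ near $0$. They determine successively

$$
t=t_0+\int_0^\tau\frac{d\tau'}{\nu},\qquad \dot P=P\beta_\times,\qquad F=\frac{\nu^2}{T-t}\,Pe_3 .
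$$

So $F=\tilde F$ just after $t_0$, again a contradiction. $\blacksquare$

**Remark 2.** With isotropic noise the attitude can be changed freely as long as $\bar Ra$ is preserved. Proposition 6 therefore needs some condition on the covariances. Gyrometer noise is essential in both results: if $G=0$, the banana is a Gaussian on $\mathbb R^3$ and is described by nine numbers.

### 5.3 Consequence for Preintegration

Fix sampling times $0=t_0<\dots<t_m=T$. Identify a sample-and-hold record with the vector $(\omega_i,a_i)_{0\le i<m}\in\mathbb R^{6m}$.

**Proposition 8 (No exact compression).** *For nondegenerate noise, the banana determines all the samples. For isotropic noise with $\sigma>0$, it determines them within the open dense set where $\omega_i\times a_i\ne0$ for every $i$.*

*In either setting, let a continuous map from a nonempty open subset of $\mathbb R^{6m}$ to $\mathbb R^d$ determine the banana. Then $d\ge6m$.*

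**Proof.** The first claim is Proposition 6. For the second, Proposition 7 gives $F$. Put $\Omega_i=\bar R_{t_i}\omega_i$. At $t_i$, the right derivatives of $F$ satisfy $\dot F=\Omega_i\times F\neq0$ and $\ddot F=\Omega_i\times\dot F$. Hence

$$
\bar R_{t_i}a_i=F(t_i),\qquad \bar R_{t_i}\omega_i=\frac{\dot F\times\ddot F}{|\dot F|^2}(t_i).
$$

Starting from $\bar R_0=I_3$, these formulas give each sample, and then the next attitude, by induction.

A summary that determines the banana is therefore injective on a nonempty open subset of $\mathbb R^{6m}$. Invariance of domain gives $d\ge6m$. $\blacksquare$

A concentrated Gaussian on $SE_2(3)$ has $9+45=54$ parameters, which the propagation equations compute continuously from the samples. So in both settings, as soon as $m\ge10$, every nonempty open set of records contains two with the same Gaussian factor and different bananas.

## 6. Conclusion

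Under the assumptions of Propositions 6 and 7, the exact law of the final position retains the whole IMU record for generic noise, and precisely the trajectory for isotropic noise. Sample-and-hold records therefore admit no continuous compression that preserves this law. This does not diminish the practical accuracy of Gaussian factors: the proof uses exponentially small features of the moment generating function, and gives no estimator from finitely many samples.

Several cases remain open. They include the other degenerate covariances, such as an anisotropic $G$ with an isotropic $K$. They also include signals of lower regularity and, for isotropic noise, specific forces that leave zero continuously.
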